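\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\dya}[1]{|#1\rangle\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ot}{\otimes}
\newcommand{\FC}{\mathcal F}
\newcommand{\NC}{\mathcal N}
\newcommand{\Eb}{\mathcal E_{\leftarrow}}
\newcommand{\Et}{\mathcal E_{\leftrightarrow}}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}

\title{Sharing entanglement across a damping-dephasing channel\\
within a logarithmic factor of capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A qubit that is stored or transmitted typically suffers both amplitude
damping, with probability $g$, and dephasing, with probability $p$. Siddhu,
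Abdelhadi, Jochym-O'Connor and Smolin showed how to share entanglement across
this channel at a rate of order $(1-g)(1-2p)^4$ using backward classical
communication. We lower the exponent from four to two, which is optimal. For
all $0\le g<1$ and $0\le p<1/2$, we show that the backward and two-way
capacities both equal $(1-g)(1-2p)^2$ up to a factor
$O(\log\frac{2}{1-2p})$, with explicit constants independent of $g$. The
protocol repeats a two-copy step that doubles the coherent weight of a shared
pair and leaves its noise weights unchanged. Its gain over the earlier rate is
unbounded as $p\to1/2$. We also prove that, at fixed $0<g<1$, standard-basis
encoding and post-selection followed by hashing cannot improve on the fourth
power at any block length. In terms of relaxation and coherence times, both
capacities decay with storage time $t$ as $e^{-2t/T_2+O(\log t)}$, whatever
the value of $T_1\ge T_2/2$.
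\end{abstract}

\section{Introduction}

Quantum networks and modular quantum computers need clean entanglement between
parties who are connected by noisy links. The largest number of ebits that can
be shared per use of a link depends on the classical communication available.
Free messages from receiver to sender define the backward capacity $\Eb$, and
free messages in both directions define the two-way capacity
$\Et\ge\Eb$~\cite{BDSW,LLS}. These capacities are known for few channels. For
a very noisy channel, even their order of magnitude can be hard to find.

The standard lower bound on $\Eb$ is the reverse coherent information
$I_r$~\cite{DW,GPLS}. Siddhu, Abdelhadi, Jochym-O'Connor and
Smolin~\cite{SAJS} went beyond it for the damping-dephasing channel $\FC$,
which has damping probability $g$ and dephasing probability $p$. Their
protocol encodes a qubit in the span of $\ket{01}$ and $\ket{10}$, rejects
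damped blocks by a parity check, and hashes the rest. Writing
\begin{equation}
 \eta:=1-g,\qquad \mu:=(1-2p)^2,
\end{equation}
and $h$ for the binary entropy, their result is
\begin{equation}
 \Eb(\FC)\ \ge\ Y:=\frac{\eta}{2}\Big[1-h\Big(\frac{1-\mu}{2}\Big)\Big]
 =\Theta(\eta\mu^2).
 \label{eq:Y}
\end{equation}

For pure damping, $p=0$, the picture has since become much sharper. Abdelhadi
et al.~\cite{AJSS} raised the rate with longer constant-weight codes, and
Pirandola~\cite{PirAD} gave a further protocol and a nearby upper bound. Less
is known when both kinds of noise are present. Mele et al.~\cite{MSGL} proved
that the two-way capacity of the related bosonic loss-dephasing channel is
positive. Pirandola~\cite{PirPC} recently tightened the upper bounds on
$\Et(\FC)$, still using $Y$ as the achievable benchmark. At fixed $0<g<1$ and
small $\mu$, the published rates for $\FC$ that we know of are $O(\mu^2)$,
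while the upper bounds are of order $\mu$.

In this work we show that the upper bounds have the correct exponent. With
logarithms in base two, let
\begin{equation}
 L:=8+\lceil\log(1/\mu)\rceil .
 \label{eq:L}
\end{equation}
We prove that for all $0\le g<1$ and $0\le p<1/2$,
\begin{equation}
 \frac{\log(L/3)}{14L}\,\eta\mu\ \le\ \Eb(\FC)\ \le\ \Et(\FC)\ \le\
 2.45\,\eta\mu .
 \label{eq:main}
\end{equation}
The lower bound (Theorem~\ref{th:main}) is our main result. The upper bound
is a short application of known converses. We also prove that for $0<g<1$ the
approach behind~\eqref{eq:Y}, standard-basis encoding and post-selection
followed by hashing, never gives more than $\log(1+\eta\mu^2/g)$
(Lemma~\ref{lm:barrier}). Our improvement concerns strong dephasing. We claim
no gain over known rates when $p$ is small.

The protocol uses coherence between zero and one excitation, which pays the
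dephasing factor $1-2p$ once. Coherence between $\ket{01}$ and $\ket{10}$ pays
it twice. Pairs are merged two at a time, and each local operation in the
merge has a precedent. The receiver performs his half of a recurrence
step~\cite{BBPSSW}, in the phase basis. The sender performs a qubit version of
the beam splitter and vacuum projection used in Gaussification~\cite{BESP}.
Interfering several modes to suppress phase noise is the idea behind error
filtration~\cite{GLMP} and the purification of single-photon
entanglement~\cite{SSCG}. Our rate comes from the way the two operations are
combined. The receiver measures first and the sender adapts her projection to
his outcome, so both of his outcomes are useful. For weakly excited pairs the
merge then almost always succeeds, and it can be repeated many times.

\section{Preliminaries}

\subsection{Entropic quantities and capacities}

We write $S(\rho)=-\Tr\rho\log\rho$ for the von Neumann entropy, $H$ for the
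Shannon entropy, and $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. We set
$\ell(x)=x\log x$ with $\ell(0)=0$. We use the standard bound
\begin{equation}
 1-h\big((1-x)/2\big)\le x^2,\qquad 0\le x\le1 .
 \label{eq:hb}
\end{equation}
A state $\rho_{ab}$ shared by the sender Alice and the receiver Bob has
coherent information $I_c(\rho)=S(\rho_b)-S(\rho_{ab})$ and reverse coherent
information $I_r(\rho)=S(\rho_a)-S(\rho_{ab})$.

The capacity $\Eb(\NC)$ is the supremum of the rates, in ebits per use of
$\NC$, that are achievable with vanishing error using local operations and
free classical messages from Bob to Alice. As usual~\cite{LLS}, Bob may send
messages between channel uses. Everything Alice sends must pass through $\NC$
and is counted. For $\Et(\NC)$, her classical messages are free as well.

\subsection{Results used without proof}

Besides Shannon's source and channel coding theorems, we use the following.

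\begin{enumerate}
\item[(a)] \emph{Hashing}~\cite{DW}. Independent copies of $\rho_{ab}$ can be
distilled at any rate below $I_r(\rho)$ with messages from Bob to Alice only.
With messages in the opposite direction, the same holds for $I_c(\rho)$.

\item[(b)] \emph{Max-relative entropy bound}~\cite{CMH}. Suppose that for
every input state $\psi$, the output $(\mathrm{id}\ot\NC)(\psi)$ is bounded
above by a separable positive operator of trace at most $c$. Then
$\Et(\NC)\le\log c$.

\item[(c)] \emph{Relative entropy bounds}~\cite{Rains,PLOB}. The two-way
distillable entanglement satisfies $E_D(\rho)\le D(\rho\|\sigma)$ for every
separable state $\sigma$. The qubit dephasing channel with dephasing
probability $p$ has two-way capacity $1-h(p)$.

\item[(d)] \emph{Two-qubit separability}~\cite{HHH}. A positive operator on
two qubits is separable if its partial transpose is positive.

\item[(e)] \emph{Ordering of R\'enyi divergences}~\cite{MDSFT}. For a state
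$\rho$ and a positive definite operator $\sigma$,
$D(\rho\|\sigma)\le\log\Tr(\rho\,\sigma^{-1/2}\rho\,\sigma^{-1/2})$.
\end{enumerate}

\section{Damping-Dephasing Channel}

\subsection{The joint channel}

The channel $\FC$ is amplitude damping with probability $g$, followed by a
Pauli $Z$ error with probability $p$. It acts as
\begin{equation}
 \FC\begin{pmatrix}\rho_{00}&\rho_{01}\\ \rho_{10}&\rho_{11}\end{pmatrix}
 =\begin{pmatrix}\rho_{00}+g\rho_{11}&\sqrt{\eta\mu}\,\rho_{01}\\
 \sqrt{\eta\mu}\,\rho_{10}&\eta\rho_{11}\end{pmatrix}.
\end{equation}
Throughout we assume $0\le g<1$ and $0\le p<1/2$, since $\FC$ breaks
entanglement at $g=1$ and at $p=1/2$. Storage for a time $t$ in a memory with
relaxation time $T_1$ and coherence time $T_2\le2T_1$ corresponds to
\begin{equation}
 \eta=e^{-t/T_1},\qquad \eta\mu=e^{-2t/T_2}.
 \label{eq:times}
\end{equation}

With inputs and measurements in the standard basis, $\FC$ is the classical
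Z-channel
\begin{equation}
 W(0|0)=1,\quad W(1|0)=0,\quad W(0|1)=g,\quad W(1|1)=\eta .
 \label{eq:W}
\end{equation}
Its Shannon capacity, with the convention $0^0=1$, is
\begin{equation}
 C=\log\big(1+\eta\,g^{g/\eta}\big)\ \ge\ \eta/2 .
 \label{eq:C}
\end{equation}
The inequality holds because the inputs $01$ and $10$ turn two uses of $W$
into a binary erasure channel of capacity $\eta$.

\subsection{A family of shared states}

In a pair $\ket{xy}$, the first qubit is Alice's and the second is Bob's. For
$\alpha,\beta,\gamma\ge0$ define
\begin{equation}
 \Omega(\alpha,\beta,\gamma)=\dya{\chi_\alpha}+\beta\dya{11}+\gamma\dya{10},
 \qquad \ket{\chi_\alpha}=\ket{00}+\sqrt\alpha\,\ket{11}.
\end{equation}
Its trace is $\tau=1+\alpha+\beta+\gamma$, and we write
$\omega(\alpha,\beta,\gamma)=\Omega(\alpha,\beta,\gamma)/\tau$. We call
$\alpha$ the coherent weight and $\beta,\gamma$ the noise weights.

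If Alice prepares $(\ket{00}+\sqrt r\ket{11})/\sqrt{1+r}$ and sends the second
qubit through $\FC$, the shared state is
\begin{equation}
 \rho_r=\frac{1}{1+r}\,\Omega\big(r\eta\mu,\ r\eta(1-\mu),\ rg\big).
 \label{eq:rhor}
\end{equation}
Bob may apply a local filter~\cite{Gisin} with Kraus operator
$\sqrt s\dya0+\dya1$, where $0<s\le1$. When it succeeds, it acts as
\begin{equation}
 \Omega(\alpha,\beta,\gamma)\ \mapsto\ s\,\Omega(\alpha/s,\beta/s,\gamma).
 \label{eq:filter}
\end{equation}

\begin{lemma}\label{lm:hash}
Let $G(\alpha,\beta,\gamma)=\ell(1+\alpha)+\ell(\beta)+\ell(\gamma)
-\ell(\alpha+\beta+\gamma)$. Then
$I_r\big(\omega(\alpha,\beta,\gamma)\big)\ge G(\alpha,\beta,\gamma)/\tau$.
If $r>0$, $\beta,\gamma\le r$ and $2r\le\alpha\le4r$, then
\begin{equation}
 G(\alpha,\beta,\gamma)\ge\alpha\log\frac{e}{16r}.
 \label{eq:G}
\end{equation}
\end{lemma}

\begin{proof}
Alice's marginal is $\mathrm{diag}(1,\alpha+\beta+\gamma)/\tau$, so
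$\tau S(\omega_a)=\ell(\tau)-\ell(\alpha+\beta+\gamma)$. The state $\omega$ is
a mixture of three pure states with weights $(1+\alpha,\beta,\gamma)/\tau$.
Its entropy is at most that of the weights, so
$\tau S(\omega)\le\ell(\tau)-\ell(1+\alpha)-\ell(\beta)-\ell(\gamma)$.
Subtracting gives the first claim.

For the second, $\partial G/\partial\beta=\log\frac{\beta}
{\alpha+\beta+\gamma}<0$, and likewise for $\gamma$. So it suffices to take
$\beta=\gamma=r$. With $\alpha=\kappa r$ and $\ell(1+\alpha)\ge\alpha\log e$,
\[
 G(\alpha,r,r)\ge\alpha\log(e/r)-r\,\ell(\kappa+2).
\]
The convex function $\ell(\kappa+2)-4\kappa$ is zero at $\kappa=2$ and equals
$6\log6-16<0$ at $\kappa=4$. Hence $r\,\ell(\kappa+2)\le4\alpha$.
\end{proof}

\section{Entanglement Distillation over the Damping-Dephasing Channel}

\subsection{A limit on standard-basis post-selection}

We first show that longer codes and better parity checks of the same kind
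cannot change the exponent in~\eqref{eq:Y}. A \emph{standard-basis protocol}
acts on blocks of $n$ channel uses as follows. Alice prepares
$\sum_x\sqrt{w(x)}\ket x\ket x$, where $w$ is any distribution on
$\{0,1\}^n$, and sends the second half. The parties perform finitely many
rounds of local measurements whose Kraus operators are diagonal in the
standard basis. They may choose these adaptively, using two-way communication.
A record $m$ of outcomes occurs with probability $\pi_m$ and leaves a state
$\rho_m$, which they either discard or hash in the better direction. The yield
is
\[
 \frac1n\sum_m\pi_m\max\{0,\ I_c(\rho_m),\ I_r(\rho_m)\}.
\]
This class contains the protocol behind~\eqref{eq:Y}, and every
constant-weight encoding followed by a weight measurement and hashing. It also
contains the reverse coherent information of $\FC$, which is attained at a
diagonal input~\cite{SAJS}.

\begin{lemma}\label{lm:barrier}
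For $0<g<1$, every standard-basis protocol has yield at most
\begin{equation}
 Y_{\rm sb}:=\log\big(1+\eta\mu^2/g\big).
\end{equation}
\end{lemma}

The proof is in App.~\ref{app:barrier}. Our lower bound does not depend on it.

\subsection{A merging step}

The following step takes two shared pairs to at most one. Bob applies a
controlled-not from his second qubit to his first, measures the second in the
basis $(\ket0\pm\ket1)/\sqrt2$, and tells Alice the sign. His Kraus operators
are
\begin{equation}
 B_\pm=\frac1{\sqrt2}\sum_{y_1,y_2\in\{0,1\}}
 (\pm1)^{y_2}\ket{y_1\oplus y_2}\bra{y_1y_2}.
\end{equation}
Using the same sign, Alice performs on her two qubits the measurement with
Kraus operators
\begin{equation}
 A_\pm=\ket0\bra{00}+\ket1\frac{\bra{10}\pm\bra{01}}{\sqrt2}
 \qquad\text{and}\qquad \mathbb I-A_\pm^\dagger A_\pm .
\end{equation}
This is a valid measurement because $A_\pm^\dagger A_\pm$ is a projector. The
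merge \emph{succeeds} if she obtains the first outcome.

\begin{lemma}\label{lm:merge}
For each sign,
\begin{equation}
 (A_\pm\ot B_\pm)\,\Omega(\alpha,\beta,\gamma)^{\ot2}\,
 (A_\pm\ot B_\pm)^\dagger=\tfrac12\,\Omega(2\alpha,\beta,\gamma).
 \label{eq:merge}
\end{equation}
Thus a merge of two copies of $\omega(\alpha,\beta,\gamma)$ succeeds with
probability $(\tau+\alpha)/\tau^2$. On success it leaves
$\omega(2\alpha,\beta,\gamma)$, whichever sign Bob obtained.
\end{lemma}

\begin{proof}
Group the qubits by pair, and let $y,y'\in\{0,1\}$. The operator
$A_\pm\ot B_\pm$ acts as
\begin{align*}
 \ket{00}_1\ket{00}_2&\mapsto\tfrac1{\sqrt2}\ket{00}, &
 \ket{1y}_1\ket{00}_2&\mapsto\tfrac12\ket{1y},\\
 \ket{1y}_1\ket{1y'}_2&\mapsto0, &
 \ket{00}_1\ket{1y}_2&\mapsto\tfrac12(\pm1)^{1+y}\ket{1y}.
\end{align*}
The operator $\Omega^{\ot2}$ is a sum of rank-one terms of three kinds. The
term with no noise factor transforms according to
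\[
 \ket{\chi_\alpha}\ket{\chi_\alpha}\mapsto
 \tfrac1{\sqrt2}\ket{00}+\big(\tfrac12+\tfrac12\big)\sqrt\alpha\,\ket{11}
 =\tfrac1{\sqrt2}\ket{\chi_{2\alpha}} .
\]
The vectors $\ket{1y}\ket{\chi_\alpha}$ and $\ket{\chi_\alpha}\ket{1y}$ each
go to $\frac12\ket{1y}$, up to a sign. The terms with one noise factor
therefore contribute $2\cdot\frac14(\beta\dya{11}+\gamma\dya{10})$. The terms
with two noise factors vanish. This proves~\eqref{eq:merge}. Taking the trace,
summing over both signs and dividing by $\tau^2$ gives the success
probability.
\end{proof}

The coherent contributions of the two pairs add as amplitudes, while their
noise contributions add as probabilities. Each round of merging halves the
number of pairs and doubles $\alpha$. When $\tau$ is close to one, the total
coherent weight is therefore almost conserved.

\subsection{Improved backward only distillation protocol}

The protocol has parameters $r>0$ and $0<s\le1$, and an integer $k\ge1$.

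\begin{enumerate}
\item Alice uses the channel to share many copies of $\rho_r$. Bob
applies the filter~\eqref{eq:filter} to each and reports which ones passed.
\item In each of $k$ rounds, the surviving pairs are merged two at a time.
Alice compresses her list of successes and failures and sends it to Bob
\emph{through further uses of $\FC$}, with a classical code for $W$. Failed
merges are discarded.
\item The remaining pairs are hashed, with messages from Bob to Alice.
\end{enumerate}

To state the rate, set
\begin{equation}
 \alpha_j=\frac{2^jr\eta\mu}{s},\qquad \beta=\frac{r\eta(1-\mu)}{s},\qquad
 \gamma=rg,\qquad \tau_j=1+\alpha_j+\beta+\gamma,
\end{equation}
and
\begin{equation}
 P_j=\frac{\tau_{j+1}}{\tau_j^2},\qquad
 n_j=\frac{s\,\tau_j}{2^j(1+r)\prod_{i<j}\tau_i},\qquad
 f=\frac12\sum_{j=0}^{k-1}n_j\,h(P_j).
\end{equation}
Per copy of $\rho_r$ shared, $n_j$ will be the number of pairs left after $j$
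rounds and $f$ the number of bits that Alice must send.

\begin{lemma}\label{lm:rate}
For all such $r,s,k$,
\begin{align}
 \Et(\FC)&\ge R_\leftrightarrow:=
 \frac{\eta\mu\,r}{(1+r)\prod_{j=0}^{k-1}\tau_j}\cdot
 \frac{G(\alpha_k,\beta,\gamma)}{\alpha_k},\label{eq:Rt}\\
 \Eb(\FC)&\ge R_\leftarrow:=\frac{R_\leftrightarrow}{1+f/C}.\label{eq:Rb}
\end{align}
\end{lemma}

\begin{proof}
We may assume $R_\leftrightarrow>0$. Suppose first that Alice's messages are
free. By~\eqref{eq:rhor} and~\eqref{eq:filter}, a pair passes the filter with
probability $n_0$ and is then in the state $\omega(\alpha_0,\beta,\gamma)$.
Number the rounds from $0$ to $k-1$. By Lemma~\ref{lm:merge}, a merge in round
$j$ succeeds with probability $P_j$ and leaves
$\omega(\alpha_{j+1},\beta,\gamma)$. Note that $n_{j+1}=n_jP_j/2$.

Fix $0<\epsilon<1$, start with $N$ copies of $\rho_r$, and let
$N_j=2\lfloor(1-\epsilon)^{j+1}n_jN/2\rfloor$. The parties keep the first
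$N_0$ pairs that pass the filter. In round $j$ they keep the first $N_{j+1}$
successes among the $N_j/2$ merges. They abort if there are too few at any
stage. Since $k$ is fixed, the law of large numbers shows that the probability
of aborting vanishes as $N\to\infty$.

Different merges in a round act on disjoint pairs. Conditioned on any record
without an abort, the final state is therefore exactly
$\omega(\alpha_k,\beta,\gamma)^{\ot N_k}$. Apply (a) and Lemma~\ref{lm:hash},
and let $\epsilon\to0$. The rate achieved is
$n_kG(\alpha_k,\beta,\gamma)/\tau_k$, which equals $R_\leftrightarrow$ because
$s/2^k=r\eta\mu/\alpha_k$.

Alice's only messages are her lists of successes. In round $j$ the list
consists of $N_j/2$ independent bits, each equal to one with probability
$P_j$. By Shannon's theorems, $\lceil\frac12N_j(h(P_j)/C+\epsilon)\rceil$
uses of $\FC$ convey it with vanishing error probability. These uses act on
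fresh qubits and do not affect the stored pairs. Unless one of the $k$ lists
is decoded wrongly, the protocol runs exactly as before. It now uses the
channel at most $N(1+f/C+\epsilon)+k$ times, which gives~\eqref{eq:Rb}.
\end{proof}

We stop merging once the coherent weight is a few times $r$.

\begin{lemma}\label{lm:est}
Let $\eta\le s\le1$ and $0<r\le1/8$, and let $k\ge1$ be the integer with
$2\le2^k\eta\mu/s<4$. Then
\begin{align}
 R_\leftrightarrow&\ge\eta\mu\,r\,\log\Big(\frac{e}{16r}\Big)\,
 \exp\big[-5r-kr(g+\eta/s)\big],\label{eq:estR}\\
 \frac fC&\le\frac{2s(1+r)}{\eta}\;h\Big(\frac{4r}{1+4r}\Big).\label{eq:estf}
\end{align}
\end{lemma}

\begin{proof}
We have $\beta\le r\eta/s\le r$, $\gamma\le r$ and $2r\le\alpha_k<4r$,
so~\eqref{eq:G} applies and its right side is positive. Also
$\sum_{j<k}\alpha_j<\alpha_k<4r$. Using $1+x\le e^x$,
\[
 (1+r)\prod_{j<k}\tau_j\le\exp\big[5r+k(\beta+\gamma)\big]
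 \le\exp\big[5r+kr(g+\eta/s)\big].
\]
This gives~\eqref{eq:estR}.

For $j<k$ we have $\alpha_j<2r$, so $P_j\ge1/\tau_j\ge1/(1+4r)>1/2$. Hence
$h(P_j)\le h(4r/(1+4r))$. Moreover $n_j\le2^{-j}n_0$, and $n_0\le s(1+r)$
because $\tau_0=1+r\eta/s+rg\le1+2r$. Summing the geometric series and
using~\eqref{eq:C} gives~\eqref{eq:estf}.
\end{proof}

The rate~\eqref{eq:estR} grows with $r$ until $kr$ is about one. Taking $r$ of
order $1/k$ gives our main result.

\begin{theorem}\label{th:main}
Let $0\le g<1$ and $0\le p<1/2$, and let $L$ be as in~\eqref{eq:L}. Then
\begin{equation}
 \Eb(\FC)\ \ge\ \frac{\log(L/3)}{14L}\,(1-g)(1-2p)^2 .
 \label{eq:th1}
\end{equation}
Moreover, as $p\to1/2$, uniformly in $g$,
\begin{equation}
 \Eb(\FC)\ \ge\ \big(1-o(1)\big)\,\frac{\log L}{eL}\,(1-g)(1-2p)^2 .
 \label{eq:th2}
\end{equation}
\end{theorem}

\begin{proof}
For~\eqref{eq:th1}, apply Lemma~\ref{lm:est} with $s=\eta$ and
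$r=1/(2L)\le1/16$. Then $k=1+\lceil\log(1/\mu)\rceil=L-7$, and
$5r+kr(g+1)\le(2k+5)r<1$. Hence
\[
 R_\leftrightarrow\ge\frac{\log(eL/8)}{2eL}\,\eta\mu,\qquad
 \frac fC\le\frac{17}{8}\,h(1/5)<1.54 .
\]
Since $e/8>1/3$ and $2e\cdot2.54<14$, the claim follows from~\eqref{eq:Rb}.

For~\eqref{eq:th2}, take $s=\min\{1,\eta\sqrt L\}$ and $r=1/L$. Now
$\eta/s=\max\{\eta,L^{-1/2}\}$, so $g+\eta/s\le1+L^{-1/2}$ and
$k\le L+\log L$. Lemma~\ref{lm:est} gives
\begin{align*}
 R_\leftrightarrow&\ge\eta\mu\,\frac{\log(eL/16)}{L}
 \exp\Big[-\frac5L-\Big(1+\frac{\log L}{L}\Big)\big(1+L^{-1/2}\big)\Big],\\
 f/C&\le2\sqrt L\,(1+1/L)\,h\big(4/(L+4)\big).
\end{align*}
As $L\to\infty$, the exponential tends to $1/e$ and the bound on $f/C$ tends
to zero. Neither depends on $g$.
\end{proof}

\section{Evaluation of the Results}

We compare Theorem~\ref{th:main} with a closed-form upper bound. Numerically
optimized upper bounds can be found in~\cite{SAJS,PirPC}.

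\begin{lemma}\label{lm:upper}
Let $U=\min\{1-h(p),\ \log(1+\eta\mu/g)\}$, where the second entry is omitted
if $g=0$. Then $\Et(\FC)\le U\le(1+\log e)\,\eta\mu<2.45\,\eta\mu$.
\end{lemma}

\begin{proof}
Alice can simulate $\FC$ over a dephasing channel by applying the damping
herself, so $\Et(\FC)\le1-h(p)$ by (c).

Let $g>0$. The unnormalized Choi operator of $\FC$ is
$J=\Omega(\eta\mu,\eta(1-\mu),g)$. Put $\Sigma=J+(\eta\mu/g)\dya{01}\ge J$.
The only non-diagonal block of the partial transpose of $\Sigma$ is
\[
 \begin{pmatrix}\eta\mu/g&\sqrt{\eta\mu}\\ \sqrt{\eta\mu}&g\end{pmatrix}\ge0,
\]
so $\Sigma$ is separable by (d). The output for any pure input has the form
$(V\ot\mathbb I)J(V\ot\mathbb I)^\dagger$ with $\Tr V^\dagger V=1$. It is
bounded by the separable operator
$(V\ot\mathbb I)\Sigma(V\ot\mathbb I)^\dagger$. This has trace at most
$1+\eta\mu/g$, because $\Tr_b\Sigma=\mathrm{diag}(1+\eta\mu/g,\,1)$. Mixed
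inputs follow by averaging, and (b) gives $\Et(\FC)\le\log(1+\eta\mu/g)$.

Finally, $U\le\mu$ by~\eqref{eq:hb}, and $gU\le\eta\mu\log e$. Hence
$U=\eta U+gU\le(1+\log e)\eta\mu$.
\end{proof}

This completes the proof of~\eqref{eq:main}. It determines the exponents of
both capacities.

\begin{corollary}\label{cor}
Let $\mathcal E$ be either $\Eb(\FC)$ or $\Et(\FC)$.
\begin{enumerate}
\item[(i)] We have $\mathcal E/Y\ge\log(L/3)/(7L\mu)$. This tends to infinity
as $p\to1/2$, uniformly in $g$.
\item[(ii)] For fixed $0\le g<1$, $\mathcal E=(1-2p)^{2+o(1)}$ as $p\to1/2$.
\item[(iii)] For a memory with fixed $0<T_2\le2T_1<\infty$,
\[
 \mathcal E=e^{-2t/T_2+O(\log t)}\qquad(t\to\infty).
\]
Standard-basis protocols have yield $O(e^{-(4/T_2-1/T_1)t})$, which is
exponentially smaller whenever $T_2<2T_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
By~\eqref{eq:hb}, $Y\le\eta\mu^2/2$. Together with~\eqref{eq:th1} this gives
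(i). Part (ii) follows from~\eqref{eq:main}. For (iii),
substitute~\eqref{eq:times} into~\eqref{eq:main} and note that $L=O(t)$. The
last claim is Lemma~\ref{lm:barrier}, since $g\to1$ and
$\eta\mu^2=e^{-(4/T_2-1/T_1)t}$.
\end{proof}

The constant in~\eqref{eq:th1} is conservative. Table~\ref{tab} evaluates the
formulas of Lemma~\ref{lm:rate} directly at $g=1/2$. The backward rate exceeds
$Y$ at $p=0.3$. At $p=0.45$ it exceeds the yield of every standard-basis
protocol, and at $p=0.49$ it is more than $280$ times $Y$.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cc|cc|cc|c}
$p$&$k$&$Y$ of~\cite{SAJS}&limit $Y_{\rm sb}$&$R_\leftarrow$&
$R_\leftrightarrow$&upper bound $U$\\ \hline
0.30&4&$4.7\cdot10^{-3}$&$3.7\cdot10^{-2}$&$5.2\cdot10^{-3}$&
$8.5\cdot10^{-3}$&$1.2\cdot10^{-1}$\\
0.40&6&$2.9\cdot10^{-4}$&$2.4\cdot10^{-3}$&$1.1\cdot10^{-3}$&
$1.8\cdot10^{-3}$&$3.0\cdot10^{-2}$\\
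0.45&8&$1.9\cdot10^{-5}$&$1.5\cdot10^{-4}$&$2.5\cdot10^{-4}$&
$4.3\cdot10^{-4}$&$7.3\cdot10^{-3}$\\
0.49&13&$2.9\cdot10^{-8}$&$2.4\cdot10^{-7}$&$8.3\cdot10^{-6}$&
$1.4\cdot10^{-5}$&$2.9\cdot10^{-4}$
\end{tabular}
\caption{Ebits per channel use at $g=1/2$, with $r=0.04$ and $s=1$. The new
rates $R_\leftarrow$ and $R_\leftrightarrow$ are rounded down. The values of
$Y$, $Y_{\rm sb}$ and $U$ are rounded up.}
\label{tab}
\end{table}

For inputs slightly weaker than those used in Theorem~\ref{th:main}, the
protocol extracts all the distillable entanglement of $\rho_r$ to leading
order.

\begin{lemma}\label{lm:weak}
Fix $0\le g<1$, and let $\mu\to0$ and $r\log(1/\mu)\to0$, with $r>0$. Then
\[
 E_D(\rho_r)=\big(1+o(1)\big)\,\eta\mu\,r\log(1/r),
\]
and the protocol with free two-way communication attains this rate.
\end{lemma}

\begin{proof}
The rate $R_\leftrightarrow$ is obtained from copies of $\rho_r$ alone. Take
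$s=1$ in Lemma~\ref{lm:est}. Then $r\to0$ and $kr\to0$, so~\eqref{eq:estR}
gives the lower bound.

For the upper bound, apply (c) with $\sigma$ the diagonal part of $\rho_r$.
Put $v=r\eta$. On the span of $\ket{00}$ and $\ket{11}$, the operator
$(1+r)\rho_r$ has diagonal entries $1$ and $v$. Its eigenvalues there are
$1+\xi$ and $v-\xi$, where $\xi>0$ and $\xi(1-v+\xi)=\mu v$. Thus
$\xi\le\mu v/(1-v)$, and
\[
 (1+r)D(\rho_r\|\sigma)=\ell(1+\xi)+\ell(v-\xi)-\ell(v)
 =\int_0^\xi\log\frac{1+x}{v-x}\,dx\le\big(1+o(1)\big)\mu v\log\frac1r .
 \qedhere
\]
\end{proof}

\section{Discussion}

The protocol of~\cite{SAJS} removes all damping errors first and treats
dephasing afterwards, at the price of squaring the dephasing factor. Merging
reduces both noise weights together, relative to the coherent weight, and
loses only a fraction $O(r)$ of the total coherent weight per round. As a
result, both assisted capacities are governed, up to a logarithmic factor, by
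the single quantity $\eta\mu=e^{-2t/T_2}$. Our lower bounds also hold for the
bosonic loss-dephasing channel, whose restriction to inputs with at most one
photon is a channel of the form $\FC$.

We have not closed the remaining factor of order $L/\log L$
in~\eqref{eq:main}. It arises because about $L$ rounds are needed, which
forces $r$ to be of order $1/L$. Lemma~\ref{lm:weak} shows that, at fixed $g$,
better processing of $\rho_r$ with $r=o(1/L)$ cannot remove it. Whether
$\Et(\FC)=\Theta(\mu)$ at fixed $0<g<1$ remains open.

\appendix

\section{Yield of Standard-Basis Protocols}
\label{app:barrier}

We prove Lemma~\ref{lm:barrier} by giving a small weight to the transition
$0\to1$, which $\FC$ forbids. A record with a large hashing rate must then
gain a large amount of weight, and the total gain is limited. The argument
uses the product form of protocol records, familiar from communication
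complexity. It also uses an entropy bound that follows from a symmetric
version of Sinkhorn scaling~\cite{Sinkhorn}.

\begin{lemma}\label{lm:couple}
Let $\rho$ be a density matrix with diagonal entries $Q_i$. There is a
symmetric probability distribution $\Gamma_{ij}$ with both marginals $Q$,
supported where $\rho_{ij}\ne0$, such that
\[
 -S(\rho)\le H(\Gamma)+\sum_{i,j}\Gamma_{ij}\log|\rho_{ij}|^2 .
\]
\end{lemma}

\begin{proof}
Delete the indices with $Q_i=0$, whose rows and columns vanish. For real
$z_i$,
\[
 \frac12\sum_{i,j}|\rho_{ij}|^2e^{z_i+z_j}-\sum_iQ_iz_i\ \ge\
 \sum_i\Big(\frac12Q_i^2e^{2z_i}-Q_iz_i\Big).
\]
The left side therefore tends to infinity with $\|z\|$ and has a minimum. At
the minimum, put $\Gamma_{ij}=|\rho_{ij}|^2e^{z_i+z_j}$. The vanishing of the
gradient says that $\sum_j\Gamma_{ij}=Q_i$.

For $\sigma=\mathrm{diag}(e^{-2z_i})$ we have
$\Tr(\rho\sigma^{-1/2}\rho\sigma^{-1/2})=\sum_{i,j}\Gamma_{ij}=1$. By (e),
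$D(\rho\|\sigma)\le0$, that is,
\[
 -S(\rho)\le\Tr\rho\log\sigma=-\sum_{i,j}\Gamma_{ij}\log e^{z_i+z_j}
 =\sum_{i,j}\Gamma_{ij}\log\frac{|\rho_{ij}|^2}{\Gamma_{ij}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:barrier}]
Let $\delta=\eta\mu^2/g$. Let $W'$ agree with $W$ in~\eqref{eq:W}, except that
$W'(1|0)=\delta$. Extend both to $n$-bit strings as products.

The overall Kraus operator of a record $m$ is a product $A_m\ot B_m$ of
diagonal operators. Put $u_m(x)=w(x)|\bra xA_m\ket x|^2$ and
$v_m(y)=|\bra yB_m\ket y|^2$. Completeness of the measurements gives
$\sum_mu_m(x)v_m(y)=w(x)$ for all $x,y$. We have
\[
 \pi_m=\sum_{x,y}u_m(x)v_m(y)W(y|x)\ \le\
 \pi'_m:=\sum_{x,y}u_m(x)v_m(y)W'(y|x),
\]
and $\sum_m\pi_m'\le(1+\delta)^n$. We claim that whenever $\pi_m>0$,
\begin{equation}
 \max\{I_c(\rho_m),I_r(\rho_m)\}\le\log(\pi'_m/\pi_m).
 \label{eq:claim}
\end{equation}
The right side is nonnegative. By Jensen's inequality, the claim bounds the
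yield by $\frac1n\log\sum_m\pi'_m\le\log(1+\delta)$, as required.

Fix $m$ and drop it from the notation. The state $\rho$ has diagonal
$Q(x,y)=u(x)v(y)W(y|x)/\pi$. The only coherence in the Choi operator of $\FC$
is between $\ket{00}$ and $\ket{11}$. Hence, with $d$ the Hamming distance,
\begin{equation}
 |\bra{x,y}\rho\ket{x',y'}|^2=
 \begin{cases}
 Q(x,y)\,Q(x',y')\,\mu^{d(x,x')}&\text{if }x-y=x'-y',\\
 0&\text{otherwise.}
 \end{cases}
 \label{eq:offdiag}
\end{equation}
In particular, both marginals of $\rho$ are diagonal.

Let $((\sX,\sY),(\sX',\sY'))$ have the distribution $\Gamma$ of
Lemma~\ref{lm:couple}. Then $S(\rho_a)=H(\sX)$, $S(\rho_b)=H(\sY)$ and
$\sX-\sY=\sX'-\sY'$. Let $d_+$ count the positions where the unprimed pair is
$00$ and the primed pair is $11$, and let $d_-$ count the opposite case. At
all other positions the two pairs agree. By the symmetry of $\Gamma$, $d_+$
and $d_-$ have the same mean $\nu$. Lemma~\ref{lm:couple}
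and~\eqref{eq:offdiag} give
\[
 -S(\rho)\le H(\sX'\sY'|\sX\sY)-H(\sX\sY)+\nu\log\mu^2 .
\]
Given $\sX$ and $\sY$, each of $\sX'$ and $\sY'$ determines the other. So
$H(\sX'\sY'|\sX\sY)$ is at most $H(\sY'|\sX)$, and also at most
$H(\sX'|\sY)$. By symmetry, $H(\sX\sY')=H(\sX'\sY)$. Therefore
\begin{equation}
 \max\{I_c(\rho),I_r(\rho)\}\le H(\sX\sY')-H(\sX\sY)+\nu\log\mu^2 .
 \label{eq:step}
\end{equation}

On the other hand, the Gibbs inequality and the definition of $Q$ give
\begin{align*}
 \log\pi'&\ge H(\sX\sY')+\mathbb E\log\big[u(\sX)v(\sY')W'(\sY'|\sX)\big],\\
 \log\pi&=H(\sX\sY)+\mathbb E\log\big[u(\sX)v(\sY)W(\sY|\sX)\big].
\end{align*}
Subtract the second line from the first. The terms in $u$ and $v$ cancel,
because $\sY$ and $\sY'$ have the same distribution. Comparing position by
position,
\[
 W'(\sY'|\sX)=W(\sY|\sX)\,\delta^{d_+}(g/\eta)^{d_-}.
\]
The remaining expectation is thus $\nu\log(\delta g/\eta)=\nu\log\mu^2$. So
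$\log(\pi'/\pi)$ is at least the right side of~\eqref{eq:step}, which
proves~\eqref{eq:claim}.
\end{proof}

\end{document}
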